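\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Exact Nash Equilibria for Large Linear-Quadratic Games\\
with Control-Average Coupling and Partial Observation}
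\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear-quadratic game of Li, Li and Wu, in which $N$ agents interact through the control average and each sees only a noisy signal of its own state. They obtained an $\eps$-Nash equilibrium with $\eps=O(N^{-1/2})$. We keep their coefficient assumptions, with uniformly nondegenerate observation noise and control weight, and suppose that the limiting consistency condition system is uniquely solvable. No monotonicity is required. For all large $N$ we construct an exact Nash equilibrium in private observation feedback. Among all profiles obeying a fixed Gaussian growth bound, nonlinear and asymmetric ones included, it is the only equilibrium, and every $\eps$-Nash equilibrium is within $O(\sqrt{\eps})$ of it. The threshold on $N$ for these two statements depends on the growth bound. The mean-field strategy, driven by the actual observation, has Nash gap $\kappa N^{-2}+O(N^{-3})$, where $\kappa$ is explicit and is positive under a nondegeneracy condition. Compensators of order $(2\ell+1)n$, with $n$ the state dimension, reduce the gap to $(C/N)^{2\ell+2}$. A cash management example is worked out.

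\medskip\noindent
\emph{Key words:} Linear-quadratic mean-field game; Partial observation; Exact Nash equilibrium; Uniqueness; Dynamic compensator.
\end{abstract}

\section{Introduction}

In a large-population game, one agent has little effect on any other, while the population as a whole affects everyone. Mean-field game (MFG) theory, founded by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, replaces the population by its limit. The limit is fixed by a consistency condition (CC), and the resulting decentralized strategies are then shown to form an $\eps$-Nash equilibrium of the finite game. This procedure leaves open how small $\eps$ really is, whether the finite game has an exact equilibrium, and whether it has equilibria that the limit misses.

For agents with noisy observations, approximate equilibria were constructed in \cite{HCM}. Later work covers nonlinear dynamics \cite{SC}, major and minor agents \cite{FC}, common noise \cite{BFH} and indefinite weights \cite{CNW}. Our starting point is the paper of Li, Li and Wu \cite{LLW} on a linear-quadratic (LQ) model with control-average coupling. They solve its CC system under a monotonicity condition, and their main result \cite[Theorem 3.1]{LLW} gives $\eps=O(N^{-1/2})$. The same rate appears in the recent paper \cite{WPR} on agents without perfect recall.

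Stronger conclusions are known for other information structures. Huang and Yang \cite{HY} proved $\eps=O(1/N)$ for fully observed LQ games, against deviations that use all states. Wang, Zhang, Fu and Liang \cite{WZFL} found exact equilibria among controls adapted to each agent's own noise. Lam and M\'esz\'aros \cite{LM} proved existence and uniqueness of distributed equilibria for independent states under displacement semimonotonicity. In the last two settings no agent can change what another agent knows. In the model of \cite{LLW}, by contrast, every control enters every observation. A deviation changes the estimates of the other agents, and their reactions return to the deviating agent.

Endogenous signals of this kind have been studied for a fixed number of players. Srikant and Ba\c{s}ar \cite{SB} developed an iterative perturbation method for weakly coupled two-agent teams, and they treated weakly coupled two-player games in \cite{BS}. Our best-response iteration follows their idea. Babichenko \cite{Bab} described linear equilibria as fixed points in a space of deterministic kernels and showed that any fixed point resists all square-integrable deviations. Theorem \ref{thm:br} below is a verification result of that type. To our knowledge, these works give neither existence nor uniqueness for a large population whose total coupling is of order one.

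The \emph{contributions} of this paper are the following. They hold under the coefficient assumptions (A1)--(A2) and unique solvability (A3) of the limiting CC system.
\begin{itemize}
\item For all large $N$ the game has an \emph{exact} Nash equilibrium, affine in each agent's own observation. Deviations may be arbitrary square-integrable feedbacks of that observation (Theorem \ref{thm:main}(i)).
\item Fix a Gaussian growth bound on strategies; every measurable feedback of linear growth satisfies such a bound. For $N$ above a threshold depending on the bound, the equilibrium is \emph{unique} in this class, and each $\eps$-Nash equilibrium in the class is within $O(\sqrt\eps)$ of it (Theorem \ref{thm:main}(ii)). Linearity, continuity and symmetry of the strategies are not assumed.
\item The strategy of \cite{LLW}, driven by the actual observation, has gap $\kappa N^{-2}+O(N^{-3})$, with $\kappa>0$ in the nondegenerate case of Proposition \ref{prop:kappa}. Any other common strategy of Gaussian growth that is independent of $N$ has a gap bounded away from zero for large $N$. Compensators of order $(2\ell+1)n$ that depend on $N$ achieve $(C/N)^{2\ell+2}$ (Theorem \ref{thm:rates}).
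\end{itemize}
Solvability of the CC system cannot be dropped. Without it, no profiles with a fixed growth bound have a vanishing gap (Theorem \ref{thm:rates}(iv)).

The main new estimate is Lemma \ref{lem:mixed}. It shows that a centered change in the strategy of one agent alters the incentives of another at order $N^{-3/2}$, which remains small after summation over the population. Its proof uses partial Girsanov transforms, a tool from propagation of chaos \cite{Jab,Tom}.

Section 2 formulates the game, solves the best-response problem and studies the CC systems. Section 3 proves the main theorems. Section 4 treats the cash management problem, and Section 5 concludes.

\section{LQ MFG with Partial Observation}

\subsection{Preliminaries and Problem Formulation}

Fix $T>0$ and $N\ge2$, and put $h=1/(N-1)$. For any family $(z_1,\dots,z_N)$ write $\bar z_i=h\sum_{j\ne i}z_j$. We denote Hilbert space norms, in particular that of $L^2=L^2(0,T)$, by $\|\cdot\|$. The norm of $L^2(0,t)$ is $\|\cdot\|_t$, the essential supremum is $|\cdot|_\infty$, and moment norms are $\|\cdot\|_{L^p}$. We abbreviate $\int_0^\cdot f\,ds$ to $\int f$, and $\cE$ is the stochastic exponential. Constants $C$ never depend on $N$.

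Let $\mathbb V$ be the space of bounded matrix kernels on $\{0\le s\le t\le T\}$, of the size required by the context, with norm $|\cdot|_\infty$. For $\Theta\in\mathbb V$ set
\[
(\Theta f)(t)=\int_0^t\Theta(t,s)f(s)\,ds,\qquad \Theta[S](t)=\int_0^t\Theta(t,s)\,dS(s).
\]
Matrix functions act by multiplication, and $^*$ on an operator denotes its adjoint. For square kernels,
\begin{equation}\label{neumann}
|\Theta^j|_\infty\le|\Theta|_\infty^jT^{j-1}/(j-1)!,
\end{equation}
so $I-\Theta$ is always invertible, with inverse in $I+\mathbb V$.

The state $X_i\in\R^n$, observation $V_i\in\R^n$ and control $u_i\in\R^k$ of agent $i$ satisfy
\begin{equation}\label{system}
\begin{aligned}
dX_i&=(AX_i+Bu_i+\tB\bar u_i)\,dt+\sigma\,dW_i,&X_i(0)&=x,\\
dV_i&=(FX_i+G)\,dt+H\,d\overline W_i,&V_i(0)&=0,
\end{aligned}
\end{equation}
where all $W_i,\overline W_i$ are independent $n$-dimensional Brownian motions. The cost is
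\begin{equation}\label{cost}
\cJ_i=\frac12\E\Big\{\int_0^T\big[\langle QX_i,X_i\rangle+\langle R(u_i-K\bar u_i),u_i-K\bar u_i\rangle\big]dt+\langle MX_i(T),X_i(T)\rangle\Big\}.
\end{equation}
The following assumptions are in force throughout.

\smallskip\noindent
(A1) $A,B,\tB,\sigma,F,G,H$ and $H^{-1}$ are bounded deterministic functions of time.

\noindent
(A2) $Q,R$ are bounded, deterministic and symmetric, with $Q\ge0$ and $R\ge r_0I$ for some $r_0>0$. The matrices $M\ge0$ and $K$ are constant, and $I-K$ is invertible.
\smallskip

These are the assumptions of \cite{LLW}, together with bounds on the inverses $H^{-1}$ and $R^{-1}$ that enter its Riccati equations.

\begin{definition}
A \emph{strategy} is a progressively measurable map $\gamma:[0,T]\times C([0,T];\R^n)\to\R^k$. A profile $\bg=(\gamma_1,\dots,\gamma_N)$ is \emph{admissible} if \eqref{system} with $u_i(t)=\gamma_i(t,V_i)$ has a weak solution with $\E\|u_i\|^2<\infty$ for all $i$. Its \emph{Nash gap} is
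\[
\eps_N(\bg)=\max_i\ \sup_{\gamma_i'}\ \big\{\cJ_i(\bg)-\cJ_i(\gamma_i',\bg_{-i})\big\},
\]
where $\gamma_i'$ ranges over all strategies that keep the profile admissible. We write $\eps_N(\gamma)$ when all agents use $\gamma$.
\end{definition}

Let $\mu$ be the law of $\int H\,d\overline W_1$. By Proposition \ref{prop:filter}, the costs do not depend on the choice of weak solution, and the law of $V_i$ is absolutely continuous with respect to $\mu$. We therefore identify strategies that agree $dt\otimes\mu$-a.e. In particular, strategies may contain stochastic integrals against $V_i$.

\medskip\noindent
\textbf{Problem (LPO).} Find an admissible profile with $\eps_N(\bg)=0$.

\subsection{The Limiting Problem and the Best Response with Partial Observation}

The \emph{limiting system with input $m\in L^2$} is \eqref{system} for a single agent, with $\bar u_i$ replaced by the deterministic function $m$. We use it to state the growth bound. This bound restricts the profiles in the uniqueness and lower-bound statements. It never restricts deviations.

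\begin{definition}\label{def:reg}
A strategy $\gamma$ is \emph{$\Lambda$-regular} if, for each $m\in L^2$, the limiting system with input $m$ and $u(t)=\gamma(t,V)$ has a weak solution with
\[
\|u(t)\|_{L^p}\le\Lambda(\sqrt p+\|m\|_t)\qquad\text{for all }p\ge1\text{ and a.e. }t.
\]
The law of $V$ is then denoted by $\Q^{\gamma,m}$. A profile is $\Lambda$-regular if all its strategies are, and \emph{regular} means $\Lambda$-regular for some $\Lambda$.
\end{definition}

We need two lemmas. The first combines a time-dependent exponent, as in Gross \cite{Gr}, with the entropy inequality used by Jabin and Wang \cite{JW}. Its constants do not depend on the dimension.

\begin{lemma}\label{lem:exp}
Let $\beta$ be a Brownian motion and let $\alpha$ be progressive, with $\|\alpha(t)\|_{L^p}\le c\sqrt p$ for all $p\ge1$ and a.e.\ $t$. Then $\rho=\cE(\int\alpha\,d\beta)$ is a martingale and $\|\rho(T)\|_{L^q}\le C$, where $q>1$ and $C$ depend only on $c$ and $T$.
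\end{lemma}

\begin{proof}
Choose $\lambda=\lambda(c)>0$ with $\E e^{\lambda|\alpha(t)|^2}\le2$. Let $\dot q=-q^2(q-1)/(2\lambda)$ and $q(0)=2$, so that $q$ decreases and $q(T)>1$. By It\^o's formula, the drift of $\rho(t)^{q(t)}$ is
\[
\frac{q(q-1)}{2\lambda}\,\rho^q\big(\lambda|\alpha|^2-\log\rho^q\big)\le\lambda^{-1}e^{\lambda|\alpha|^2},
\]
because $a(b-\log a)\le e^b$ for $a>0$. Hence $\E\rho(\tau)^{q(\tau)}\le1+2T/\lambda$ for each localizing time $\tau\le T$, and so $\E\rho(\tau)^{q(T)}\le2+2T/\lambda$. Uniform integrability and Fatou's lemma give the claim.
\end{proof}

The second lemma is the classical Kallianpur--Striebel argument. It removes the circular dependence between control and observation without restricting the controls.

\begin{lemma}\label{lem:info}
Let $(w,\beta)$ be a standard Brownian motion in some filtration, and let $\theta=\Theta[w]$ with $\Theta\in\mathbb V$. Let $S$ be adapted, with $S(0)=0$ and $dS=(\theta+c)\,dt+d\beta$, where $c$ is $\mathcal F^S$-progressive and $\|c\|<\infty$ a.s. Put $S^0=S-\int c$. Then $\E[\eta|\mathcal F^S_t]=\E[\eta|\mathcal F^{S^0}_t]$ for every integrable function $\eta$ of $(w,\beta)$.
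\end{lemma}

\begin{proof}
We have $\mathcal F^{S^0}_t\subset\mathcal F^S_t$. On $[0,t]$ the pairs $(w,\beta)$ and $(w,S^0)$ determine each other, and later increments of $(w,\beta)$ are independent of the past. It therefore suffices to treat bounded functions $\eta$ of $w|_{[0,t]}$.

Suppose first that $\|c\|$ is bounded. Novikov's condition holds on short intervals, so $(w,S)$ is a standard Brownian motion under an equivalent measure. Relative to this measure, the original one has density at time $t$
\[
\exp\Big(\int_0^tc\,dS-\tfrac12\|c\|_t^2\Big)\exp\Big(\int_0^t\theta\,dS^0-\tfrac12\|\theta\|_t^2\Big).
\]
The first factor is $\mathcal F_t^S$-measurable and cancels in Bayes' formula. The second is a function of $(w,S^0)|_{[0,t]}$, and $w$ is independent of $S$ under the new measure. Thus $\E[\eta|\mathcal F^S_t]$ is $\mathcal F^{S^0}_t$-measurable, as required.

In general, let $\tau_r=\inf\{s:\|c\|_s\ge r\}$ and apply this to $S^r=S^0+\int c1_{[0,\tau_r]}$. The event $\{\tau_r>t\}$ lies in both $\mathcal F^S_t$ and $\mathcal F^{S^r}_t$, and these $\sigma$-fields agree on it. Let $r\to\infty$.
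\end{proof}

The best response is now derived in three steps.

\medskip\noindent\textbf{Step 1: The optimal filtering}\smallskip

Put $F_0=H^{-1}F$ and $\Sigma=\Pi F_0^\top$, and let $\Pi$ and $P$ solve
\begin{align*}
\dot\Pi&=A\Pi+\Pi A^\top-\Pi F_0^\top F_0\Pi+\sigma\sigma^\top,&\Pi(0)&=0,\\
-\dot P&=PA+A^\top P-PBR^{-1}B^\top P+Q,&P(T)&=M.
\end{align*}
Let $\Phi,\Phi_\Pi,\Phi_P\in\mathbb V$ be the transition matrices of $A$, $A-\Sigma F_0$ and $A-BR^{-1}B^\top P$. Define
\[
L=F_0\Phi_\Pi\tB,\qquad\Gamma_0=-R^{-1}B^\top P\Phi_P\Sigma .
\]
From its own observation and control, agent $i$ can compute
\begin{equation}\label{local}
d\chi_i=(A\chi_i+Bu_i)\,dt+\Sigma\,dZ_i,\qquad dZ_i=H^{-1}\big(dV_i-(F\chi_i+G)\,dt\big),
\end{equation}
with $\chi_i(0)=x$ and $Z_i(0)=0$.

To express the cost, let $\mathbb H=L^2\times\R^n\times L^2$ and $\mathcal Of=(Q^{1/2}\Phi f,M^{1/2}(\Phi f)(T))$. Define operators into $\mathbb H$ by
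\[
\cB f=(\mathcal OBf,R^{1/2}f),\qquad\cC f=(\mathcal O\tB f,-R^{1/2}Kf),\qquad\cD f=(\mathcal O\Sigma f,0),
\]
and put $\bd=(Q^{1/2}\Phi(\cdot,0)x,M^{1/2}\Phi(T,0)x,0)$. As for kernels, $\cD[S]$ means that $f\,ds$ is replaced by $dS$. The function $\cB^*\bd$ is bounded, and each of
\begin{equation}\label{kernels}
\cB^*\cB-R,\qquad\cB^*\cC+RK,\qquad\cC^*\cC-K^\top RK,\qquad\cB^*\cD,\qquad\cC^*\cD
\end{equation}
is an integral operator with a bounded kernel on $[0,T]^2$. The first of them is nonnegative.

\begin{proposition}\label{prop:filter}
For an admissible profile, the processes
\begin{equation}\label{nu}
\nu_i=Z_i-\int L\bar u_i,\qquad1\le i\le N,
\end{equation}
form a standard Brownian motion in the filtration of $V=(V_1,\dots,V_N)$. Each $\nu_i$ is a function of $(W_i,\overline W_i)$ that does not depend on the profile. With a constant $J_0$ independent of the profile,
\begin{equation}\label{reduced}
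\cJ_i=J_0+\tfrac12\E\big\|\bd+\cB u_i+\cC\bar u_i+\cD[\nu_i]\big\|^2 .
\end{equation}
The law of $V$ is the only law, absolutely continuous with respect to $\mu^{\otimes N}$, under which all $\|u_i\|$ are finite and \eqref{nu} is such a Brownian motion. The same holds for the limiting system, with $m$ in place of $\bar u_i$.
\end{proposition}

\begin{proof}
Let $de_i=(A-\Sigma F_0)e_i\,dt+\sigma\,dW_i-\Sigma\,d\overline W_i$ with $e_i(0)=0$. Subtracting \eqref{local} from \eqref{system} gives $X_i-\chi_i=e_i+\Phi_\Pi\tB\bar u_i$, hence $d\nu_i=F_0e_i\,dt+d\overline W_i$. So $e_i$ and $\nu_i$ are the Kalman--Bucy error and innovation of the uncontrolled system. In particular, $e_i(t)$ is centered with covariance $\Pi(t)$. Both $e_i(t)$ and the increments of $\nu$ after $t$ are independent of the uncontrolled observations up to $t$.

Apply Lemma \ref{lem:info} with $w=W$, $\beta=\overline W$, $S_i=\int H^{-1}dV_i$ and $\theta_i=(F_0\Phi\sigma)[W_i]$. It shows that the same independence holds with respect to $\mathcal F^V_t$. Thus $\nu$ is an $\mathcal F^V$-Brownian motion. The process $X_i-e_i$ is $\mathcal F^V$-adapted and satisfies the state equation with $\Sigma\,d\nu_i$ in place of $\sigma\,dW_i$. This gives \eqref{reduced}, with $2J_0=\int_0^T\operatorname{tr}(Q\Pi)\,dt+\operatorname{tr}(M\Pi(T))$.

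Finally, \eqref{nu} has the form $dS=c(t,S)\,dt+d\nu$ with a fixed nonanticipative functional $c$. Weak solutions of such an equation with $\|c(\cdot,S)\|<\infty$ a.s.\ are unique in law, and that law is absolutely continuous with respect to Wiener measure \cite[Chapter 7]{LS}.
\end{proof}

\medskip\noindent\textbf{Step 2: Affine and regular strategies}\smallskip

A strategy is \emph{affine} if $u_i=a'+\Theta[V_i]$, with $a'$ bounded and deterministic and $\Theta\in\mathbb V$. By \eqref{local}, this is equivalent to $u_i=a+\Gamma[Z_i]$ with $a$ bounded and
\[
\Gamma=\Theta(H+F\Phi\Sigma+F\Phi B\Gamma).
\]
By \eqref{neumann}, this relation is a bijection between $\Theta\in\mathbb V$ and $\Gamma\in\mathbb V$. It does not involve $x$, $G$ or the offsets. We call $\Gamma$ the \emph{gain}, and write $\gamma(m,\Gamma)$ for the strategy
\begin{equation}\label{affine}
u_i=m+\Gamma[Z_i]-\Gamma Lm .
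\end{equation}
An affine profile has a unique strong solution, since $u_i=a_i+\Gamma_i[\nu_i]+\Gamma_iL\bar u_i$ is a linear Volterra system. An affine strategy has \emph{order $r$} if it can be realized as
\begin{equation}\label{comp}
u_i=a'+C_cz_i,\qquad dz_i=A_cz_i\,dt+B_c\,dV_i,\qquad z_i(0)=0\in\R^r,
\end{equation}
with bounded deterministic coefficients. This property depends only on the gain.

\begin{lemma}\label{lem:reg}
(a) An affine strategy is regular, with $\Lambda$ controlled by $|a|_\infty+|\Gamma|_\infty$, and its laws $\Q^{\gamma,m}$ are equivalent to $\mu$. Every strategy with $|\gamma(t,v)|\le c(1+\sup_{s\le t}|v(s)|)$ is regular, with $\Lambda$ controlled by $c$.

(b) Every regular profile is admissible. Given $m_1,\dots,m_N\in L^2$, put
\begin{equation}\label{zeta}
g_j=u_j-m_j,\qquad\zeta_j=Z_j-\int L\bar m_j,\qquad\Q=\bigotimes_j\Q^{\gamma_j,\bar m_j}.
\end{equation}
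Then the $\zeta_j$ are independent $\Q$-Brownian motions, and the law of $V$ in the game is
\begin{equation}\label{Pg}
\mathbb P^g=\cE\Big(\sum_j\int L\bar g_j\,d\zeta_j\Big)(T)\cdot\Q .
\end{equation}

(c) For regular $\gamma$, we have $d\Q^{\gamma,m'}/d\Q^{\gamma,m}=\cE(\int L(m'-m)\,d\zeta)(T)$, where $\zeta=Z-\int Lm$.
\end{lemma}

\begin{proof}
(a) In the limiting system an affine control equals $a+\Gamma[\nu]+\Gamma Lm$, which gives the bound. The drift of $V$ is Gaussian with bounded mean and variance, so Lemma \ref{lem:exp} and Girsanov's theorem give equivalence with $\mu$.

For linear growth, start from independent Brownian motions $W,\beta$. Put $V=\int H\,d\beta$ and $u=\gamma(\cdot,V)$, and solve for $X$. Lemma \ref{lem:exp} gives a measure under which $W$ and $\overline W=\beta-\int H^{-1}(FX+G)$ are independent Brownian motions. Gronwall's inequality bounds $\sup_{s\le t}|V(s)|$ by $C(1+\|m\|_t+|\int\sigma\,dW|_\infty+|\int H\,d\overline W|_\infty)$, which proves regularity.

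(b) Take independent solutions of the limiting systems with input $0$. Replace $X_j$ by $X_j+\Phi\tB\bar u_j$ and $\overline W_j$ by $\overline W_j-\int F_0\Phi\tB\bar u_j$. After the change of measure provided by Lemma \ref{lem:exp}, this solves \eqref{system}. H\"older's inequality gives $\E\|u_j\|^2<\infty$.

By Lemma \ref{lem:exp}, $\mathbb P^g$ is a probability measure. Under it, the processes $\zeta_j-\int L\bar g_j=Z_j-\int L\bar u_j$ form a Brownian motion. Proposition \ref{prop:filter} identifies $\mathbb P^g$ as the law of $V$. Part (c) follows in the same way.
\end{proof}

\medskip\noindent\textbf{Step 3: The best response in feedback form}\smallskip

Let $\mathbb B=\{\Gamma\in\mathbb V:|\Gamma-\Gamma_0|_\infty\le1\}$, and let $\pi$ restrict a kernel to $\{s\le t\}$. For $\Gamma\in\mathbb B$ put
\[
\Xi=(I-(1-h)\Gamma L)^{-1}\Gamma,\qquad\cB_h=\cB_{h,\Gamma}=\cB+h\,\cC\Xi L .
\]
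The second term of $\cB_h$ is the effect of an agent's control on its own cost through the reactions of the others. It plays the role of the information wedge of \cite{Bab}. Consider the Wiener--Hopf equation
\begin{equation}\label{WH}
\pi\Big\{\cB_h^*\big[\cB_hU+\cD+h(\cB_hUL+\cC)\Xi\Xi^*L^*\big]\Big\}=0
\end{equation}
for $U\in\mathbb V$, and set
\[
\cS=I+hUL\Xi L,\qquad\cT_h(\Gamma)=\cS^{-1}U .
\]

\begin{lemma}\label{lem:T}
The map $\cW U=\pi(\cB^*\cB U)$ is an isomorphism of $\mathbb V$. There are $h_0,C_0>0$ such that, for $h\le h_0$ and $\Gamma,\Gamma'\in\mathbb B$, equation \eqref{WH} has a unique solution, $\cB_h^*\cB_h\ge r_0/2$, and
\begin{equation}\label{contract}
|\cT_h(\Gamma)-\Gamma_0|_\infty\le C_0h,\qquad|\cT_h(\Gamma)-\cT_h(\Gamma')|_\infty\le C_0h\,|\Gamma-\Gamma'|_\infty .
\end{equation}
Moreover, $\cT_h(\Gamma_0)=\Gamma_0+h\Gamma_1+O(h^2)$. Here, with $\Xi_0=(I-\Gamma_0L)^{-1}\Gamma_0$ and $\cB'=\cC\Xi_0L$,
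\begin{equation}\label{Gamma1}
\Gamma_1=-\cW^{-1}\pi\Big\{(\cB')^*(\cB\Gamma_0+\cD)+\cB^*\cB'\Gamma_0+\cB^*(\cB\Gamma_0L+\cC)\Xi_0\Xi_0^*L^*\Big\}-\Gamma_0L\Xi_0L\Gamma_0 .
\end{equation}
\end{lemma}

\begin{proof}
On square-integrable Volterra kernels, $\cW$ is self-adjoint and $\cW\ge r_0$. So $\cW U=f$ has a unique square-integrable solution. The equation acts separately on each column, which gives $\|U(\cdot,s)\|\le r_0^{-1}\|f(\cdot,s)\|$. Now \eqref{kernels} and the identity $RU=f-\pi((\cB^*\cB-R)U)$ yield $|U|_\infty\le C|f|_\infty$. Thus $\cW$ is an isomorphism of $\mathbb V$.

At $h=0$, \eqref{WH} reads $\cW U=-\pi(\cB^*\cD)$. Its $s$th column is the optimality condition of the deterministic LQ problem with data $(A,B,Q,R,M)$, started at time $s$ from the columns of $\Sigma(s)$. Hence $U=\Gamma_0$, and $\cT_0(\Gamma)=\Gamma_0$ for every $\Gamma$.

By \eqref{neumann}, $\Xi$ is smooth in $(h,\Gamma)$, with derivatives bounded on bounded sets. Every term of \eqref{WH} other than $\cW U+\pi(\cB^*\cD)$ carries a factor $h$. By \eqref{kernels}, each such term is a bounded multilinear $\mathbb V$-valued expression in $\Xi$ and $U$, of degree at most one in $U$. A Neumann series therefore solves \eqref{WH} for small $h$, and $(h,\Gamma)\mapsto\cT_h(\Gamma)$ has bounded first and second derivatives. Since $\cT_0$ is constant, \eqref{contract} follows. Differentiating \eqref{WH} and $\cS^{-1}U$ at $h=0$ gives \eqref{Gamma1}. Finally, $\cB_h^*\cB_h=\cB^*\cB+O(h)$.
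\end{proof}

We shall also use the following observation. Let an operator be the sum of an integral operator with bounded kernel and multiplication by a bounded matrix function with bounded inverse. If it is invertible on $L^2$, then its inverse is bounded on $L^\infty$, by the argument just used for $\cW$.

\begin{theorem}\label{thm:br}
Let $h\le h_0$ and $\Gamma\in\mathbb B$, and let $m_1,\dots,m_N$ be bounded deterministic functions. Define $g_j,\zeta_j$ by \eqref{zeta}, and suppose that each agent $j\ne i$ uses $u_j=m_j+\Gamma[\zeta_j]$. Put
\begin{equation}\label{vi}
\bd_i=\bd+\cB m_i+\cC\bar m_i,\qquad v_i=-\cS^{-1}(\cB_h^*\cB_h)^{-1}\cB_h^*\bd_i .
\end{equation}
Then $|v_i|_\infty\le C(1+\max_j|m_j|_\infty)$. For every admissible strategy of agent $i$,
\begin{equation}\label{square}
\cJ_i=J_i^{\min}+\tfrac12\E\big\|\cB_h\cS\big(g_i-v_i-\cT_h(\Gamma)[\zeta_i]\big)\big\|^2,
\end{equation}
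where $J_i^{\min}$ does not depend on that strategy. In particular, the affine strategy $u_i=m_i+v_i+\cT_h(\Gamma)[\zeta_i]$ is a best response.
\end{theorem}

\begin{proof}
The bound on $v_i$ follows from the observation above. For $j\ne i$ we have $g_j=\Gamma[\nu_j]+\Gamma L\bar g_j$, and $h\sum_{j\ne i}\bar g_j=(1-h)\bar g_i+hg_i$. Averaging over $j\neq i$ gives
\[
\bar g_i=\sqrt h\,\Xi[\beta]+h\,\Xi Lg_i,\qquad\beta=\sqrt h\sum_{j\ne i}\nu_j ,
\]
where $\beta$ is a standard Brownian motion independent of $\nu_i$. Consequently
\begin{equation}\label{Z0}
\zeta_i=Z^0+h\int L\Xi Lg_i,\qquad Z^0=\nu_i+\sqrt h\int(L\Xi)[\beta].
\end{equation}
The vector in \eqref{reduced} equals $y(g_i)$, where $y(g)=\bd_i+\cB_hg+\cD[\nu_i]+\sqrt h\,(\cC\Xi)[\beta]$.

Put $g^\circ=\cS v_i+U[Z^0]$. By \eqref{vi},
\[
\cB_h^*y(g^\circ)=\big(\cB_h^*(\cB_hU+\cD)\big)[\nu_i]+\sqrt h\,\big(\cB_h^*(\cB_hUL+\cC)\Xi\big)[\beta].
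\]
This is a centered Gaussian process. Its cross-covariance kernel with $dZ^0$ is the expression in braces in \eqref{WH}. Hence its value at time $t$ is independent of $\mathcal F^{Z^0}_t$ for a.e.\ $t$.

By \eqref{local} and \eqref{Z0}, $\int H^{-1}dV_i$ differs from $Z^0$ by an $\mathcal F^{V_i}$-progressive drift. Lemma \ref{lem:info}, applied to the Brownian motion $(\beta,\nu_i)$, gives $\E[(\cB_h^*y(g^\circ))(t)|\mathcal F^{V_i}_t]=0$. As $g_i-g^\circ$ is $\mathcal F^{V_i}$-adapted,
\[
\E\|y(g_i)\|^2=\E\|y(g^\circ)\|^2+\E\|\cB_h(g_i-g^\circ)\|^2 .
\]
The first term on the right does not depend on the strategy of agent $i$. By \eqref{Z0}, $g_i-g^\circ=\cS g_i-\cS v_i-U[\zeta_i]$, which proves \eqref{square}.
\end{proof}

\subsection{CC System}

The limiting CC system is
\begin{equation}\label{CC}
\left\{
\begin{aligned}
&\dot X=AX+(B+\tB)m,\qquad X(0)=x,\\
&\dot Y=-A^\top Y-QX,\qquad Y(T)=MX(T),\\
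&R(I-K)m+B^\top Y=0 .
\end{aligned}
\right.
\end{equation}
The substitution $Y=PX+\psi$ turns it into the system of \cite[Proposition 2.2]{LLW}. In operator form it reads
\begin{equation}\label{CCop}
\cB^*\big(\bd+(\cB+\cC)m\big)=0 .
\end{equation}
By \eqref{kernels}, $\cB^*(\cB+\cC)$ is the invertible operator $R(I-K)$ plus a compact operator. It therefore has closed range, and it is invertible if and only if the following condition holds.

\smallskip\noindent
(A3) For $x=0$, system \eqref{CC} has only the zero solution.
\smallskip

Thus (A3) is equivalent to unique solvability of \eqref{CC}. The monotonicity condition of \cite{LLW} is imposed there as a sufficient condition for this property.

Given a solution $(X,Y,m^*)$ of \eqref{CC}, the feedback of \cite{LLW} is $u_i=m^*-R^{-1}B^\top P(\widehat X_i-X)$, with
\[
d\widehat X_i=(A\widehat X_i+Bu_i+\tB m^*)\,dt+\Sigma H^{-1}\big(dV_i-(F\widehat X_i+G)\,dt\big),\qquad\widehat X_i(0)=x .
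\]
Here $\widehat X_i=\chi_i+\Phi_\Pi\tB m^*$, so the last term is $\Sigma(dZ_i-Lm^*dt)$. Solving for $\widehat X_i-X$ shows that this strategy is $\gamma^*:=\gamma(m^*,\Gamma_0)$. It has order $n$.

\begin{remark}
In \cite[Section 3]{LLW} the filter is driven by the observation of the limiting system. When $\tB\ne0$, this process is in general unavailable in the finite game. We drive the filter by the actual observation $V_i$. The other agents then react to a deviation through their own observations.
\end{remark}

For finite $N$, both the gain and the mean have to be consistent:
\begin{equation}\label{CCN}
\Gamma=\cT_h(\Gamma),\qquad\cB_{h,\Gamma}^*\big(\bd+(\cB+\cC)m\big)=0 .
\end{equation}

\begin{proposition}\label{prop:CC}
There is $N_0$ such that, for $N\ge N_0$, the first equation in \eqref{CCN} has a unique solution $\Gamma^N\in\mathbb B$, and $|\Gamma^N-\Gamma_0|_\infty\le C_0h$. Under (A3), $N_0$ can be chosen so that $\cB_{h,\Gamma}^*(\cB+\cC)$ has a uniformly bounded inverse for $\Gamma\in\mathbb B$. The second equation then has a unique solution $m_{h,\Gamma}$, and $|m_{h,\Gamma}-m^*|_\infty\le Ch$.
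\end{proposition}

\begin{proof}
By \eqref{contract}, $\cT_h$ is a contraction of $\mathbb B$ when $h\le h_0$ and $C_0h\le1/2$. The operator $\cB_{h,\Gamma}^*-\cB^*=hL^*\Xi^*\cC^*$ maps $\mathbb H$ to $L^\infty$ with norm $O(h)$. Under (A3), $\cB^*(\cB+\cC)$ is invertible on $L^2$, hence on $L^\infty$. A Neumann series gives the remaining claims.
\end{proof}

We write $\cB_N=\cB_{h,\Gamma^N}$. Under (A3), we also write $m^N=m_{h,\Gamma^N}$ and $\gamma^N=\gamma(m^N,\Gamma^N)$.

\section{Nash Equilibrium Analysis}

Existence will follow from Theorem \ref{thm:br} and Proposition \ref{prop:CC}. Uniqueness needs more, because the filtering problem against nonlinear opponents is not Gaussian. We avoid solving that problem by comparing costs under a product measure.

Fix a regular profile, a constant $c$ and functions $m_j$ with $|m_j|_\infty\le c$. Take $\Q$ and $\zeta_j$ from \eqref{zeta}, and $\bd_i$ from \eqref{vi}. A process $g_j$ is called \emph{local} if it is a progressive function of $V_j$ alone and $\|g_j(t)\|_{L^p(\Q)}\le c\sqrt p$ for all $p\ge1$ and a.e.\ $t$. It is \emph{centered} if $\E_\Q g_j=0$. For any family $g$ of local processes, define $\mathbb P^g$ by \eqref{Pg}, with expectation $\E^g$. Put $\cC'=\cC-\cD L$ and
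\[
I_i(g)=\tfrac12\E^g\big\|\bd_i+\cB g_i+\cD[\zeta_i]+\cC'\bar g_i\big\|^2,\qquad\|\phi\|_*=\big(\E_\Q\|\phi\|^{3/2}\big)^{2/3}.
\]

\begin{lemma}\label{lem:mixed}
There are $C$ and $N_1$, depending only on $c$ and the model data, with the following properties. Let $N\ge N_1$, and let $g,g'$ be families of local processes with $g_l,g_l'$ centered for all $l\ne i$.

(a) For every $L^2$-valued function $\phi$ of $V_i$, we have $\|\phi\|_*^2\le C\,\E^g\|\phi\|^2$ and $\E^g\|\phi\|\le C\|\phi\|_*$.

(b) The mixed difference of $I_i$ satisfies
\[
\big|I_i(g_i,g_{-i})-I_i(g_i',g_{-i})-I_i(g_i,g_{-i}')+I_i(g_i',g_{-i}')\big|\le C\sqrt h\,\|g_i-g_i'\|_*\max_{j\ne i}\|g_j-g_j'\|_* .
\]
\end{lemma}

\begin{proof}
\emph{Removing two agents.} Fix $j\ne i$. Put $w=h\sum_{l\ne i,j}g_l$ and $\alpha_l=L(w-hg_l)$ for $l\ne i,j$. A sum of $r$ independent centered variables with $L^p$ norms at most $c\sqrt p$ has $L^p$ norms at most $Cc\sqrt{rp}$ \cite[Proposition 2.6.1]{Ver}. Hence $w(t)$ and each $\alpha_l(t)$ have $L^p(\Q)$ norms at most $C\sqrt{ph}$. By Minkowski's inequality, the vector $(\alpha_l(t))_l$ has $L^p(\Q)$ norms at most $C\sqrt p$. Lemma \ref{lem:exp} shows that the density of
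\[
\Q'=\cE\Big(\sum_{l\ne i,j}\int\alpha_l\,d\zeta_l\Big)(T)\cdot\Q
\]
is bounded in $L^q(\Q)$ for some $q>1$, uniformly in $N$. H\"older's inequality gives
\begin{equation}\label{wbound}
\|w(t)\|_{L^p(\Q')}\le C\sqrt{ph},\qquad p\ge1 .
\end{equation}
Under $\Q'$, with expectation $\E'$, the three blocks $V_i$, $V_j$ and $(V_l)_{l\ne i,j}$ are independent. The first two have the same laws as under $\Q$. The process $\xi=h\sum_{l\ne i,j}(\zeta_l-\int\alpha_l)$ is a function of the third block. It is a Brownian motion with variance parameter $h'=h^2(N-2)\le h$.

Since $\bar g_i=w+hg_j$, $\bar g_j=w+hg_i$ and $\bar g_l=w-hg_l+h(g_i+g_j)$, we have $d\mathbb P^g/d\Q'=\rho=\rho_1\rho_2$, where
\[
\rho_1=\cE\Big(\int L(w+hg_j)\,d\zeta_i\Big),\qquad\rho_2=\cE\Big(\int L(w+hg_i)\,d\zeta_j+\int L(g_i+g_j)\,d\xi\Big).
\]
Here and for the rest of the proof, stochastic integrals and exponentials are evaluated at $T$.

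Write $O_*(h^a)$ for a variable whose $L^p(\Q')$ norm is at most $C_ph^a$ for every fixed $p$, once $N$ exceeds a threshold depending on $p$ and $c$. Only finitely many $p$ will be used. Let $\mathcal M$ be the martingale in the exponent of $\rho_1$ or $\rho_2$. By \eqref{wbound}, $\E'\exp(c_1\langle\mathcal M\rangle/h)\le2$ for some $c_1>0$. For each real $p$ and all small $h$, the Cauchy--Schwarz inequality gives
\[
\E'\cE(\mathcal M)^p\le\big(\E'e^{(2p^2-p)\langle\mathcal M\rangle}\big)^{1/2}\le2 .
\]
Using $|e^z-1-z|\le z^2(1+e^z)$ and the Burkholder--Davis--Gundy inequality, we obtain
\begin{equation}\label{rho}
\rho^{\pm1}=O_*(1),\qquad\rho_1=1+\int Lw\,d\zeta_i+O_*(h),\qquad\rho_1-1=O_*(h^{1/2}),\qquad\rho_2-1=O_*(h^{1/2}).
\end{equation}

\emph{Proof of (a).} The variable $\phi$ has the same law under $\Q$ and $\Q'$. By H\"older's inequality,
\[
\E'\|\phi\|^{3/2}\le(\E'\rho\|\phi\|^2)^{3/4}(\E'\rho^{-3})^{1/4},\qquad\E'\rho\|\phi\|\le\|\rho\|_{L^3(\Q')}\|\phi\|_* .
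\]
Now apply \eqref{rho}.

\emph{Proof of (b).} Change the opponents one at a time. It suffices to treat the case where $g_{-i}$ and $g'_{-i}$ differ only at $j$, and to prove the bound $Ch^{3/2}\|\phi\|_*\|\delta\|_*$, where $\phi=g_i-g_i'$ and $\delta=g_j-g_j'$.

From now on, $g_i$ and $g_j$ stand for $g_i'+\lambda\phi$ and $g_j'+\lambda'\delta$ with $\lambda,\lambda'\in[0,1]$. These processes are local, and $\Q',w,\xi$ do not depend on $\lambda,\lambda'$. We have $I_i=\E'[\frac12\rho\|y\|^2]$, where
\[
y=y_0+\cC'(w+hg_j),\qquad y_0=\bd_i+\cB g_i+\cD[\zeta_i].
\]
The vector $y_0=O_*(1)$ depends only on $V_i$. The logarithmic derivatives of the densities are
\begin{align*}
s_0&=\partial_\lambda\log\rho=\int L\phi\,d\xi+h\int L\phi\,d\zeta_j-h\langle L\phi,L(w+hg_i)\rangle-h'\langle L\phi,L(g_i+g_j)\rangle,\\
s_1&=\partial_{\lambda'}\log\rho_1=h\int L\delta\,d\zeta_i-h\langle L\delta,L(w+hg_j)\rangle,\\
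s_2&=\partial_{\lambda'}\log\rho_2=\int L\delta\,d\xi-h'\langle L\delta,L(g_i+g_j)\rangle .
\end{align*}
In each of these stochastic integrals, the integrand is independent of the integrator. The integral is therefore conditionally Gaussian. For example, $\int L\phi\,d\xi=\|\phi\|O_*(h^{1/2})$ and $\int L\delta\,d\zeta_i=\|\delta\|O_*(1)$. It follows that
\begin{equation}\label{scores}
\begin{gathered}
s_0=\int L\phi\,d\xi+\|\phi\|O_*(h),\qquad s_2=\int L\delta\,d\xi+\|\delta\|O_*(h),\\
s_1=h\int L\delta\,d\zeta_i+\|\delta\|O_*(h^{3/2}).
\end{gathered}
\end{equation}

Pathwise differentiation gives $\partial_\lambda\partial_{\lambda'}(\frac12\rho\|y\|^2)=\Delta_1+\dots+\Delta_6$, with the terms defined below. Let $\approx$ mean equality up to $\|\phi\|\,\|\delta\|\,O_*(h^{3/2})$. By \eqref{wbound}--\eqref{scores},
\begin{align*}
\Delta_1&:=\rho h\langle\cC'\delta,\cB\phi\rangle\approx h\langle\cC'\delta,\cB\phi\rangle,\\
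\Delta_2&:=\rho s_1\langle y,\cB\phi\rangle\approx h\langle y_0,\cB\phi\rangle\int L\delta\,d\zeta_i,\\
\Delta_3&:=\rho_2s_2\langle\rho_1y-y_0,\cB\phi\rangle\approx\Big\langle\cC'w+y_0\int Lw\,d\zeta_i,\ \cB\phi\Big\rangle\int L\delta\,d\xi,\\
\Delta_4&:=\rho hs_0\langle y,\cC'\delta\rangle\approx0,\\
\Delta_5&:=\tfrac12\rho\|y\|^2\big(s_0(s_1+s_2)-h'\langle L\phi,L\delta\rangle\big)\approx\tfrac12\|y_0\|^2\Big(\int L\phi\,d\xi\int L\delta\,d\xi-h'\langle L\phi,L\delta\rangle\Big),\\
\Delta_6&:=\rho_2s_2\langle y_0,\cB\phi\rangle .
\end{align*}
Each expression to the right of $\approx$ is linear in $\delta$ and depends on $V_j$ only through $\delta$. Since $\delta$ is centered and $V_j$ is independent of the other blocks, these expressions have $\E'$-mean zero.

Next, $\E'\Delta_6=0$. Indeed, $\zeta_j$ and $\xi$ remain independent Brownian motions when the whole path $V_i$ is added to the filtration at time $0$. By Girsanov's theorem in this filtration, $s_2$ is the terminal value of a square-integrable $\rho_2\Q'$-martingale started at $0$. Hence $\E'[\rho_2s_2|V_i]=0$, while $\langle y_0,\cB\phi\rangle$ is a function of $V_i$.

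Finally, $\phi$ and $\delta$ are independent. H\"older's inequality with exponents $3/2$ and $3$ bounds the mean of each remainder by $Ch^{3/2}\|\phi\|_*\|\delta\|_*$. All $\Delta_r$ are bounded in $L^1(\Q')$ uniformly in $(\lambda,\lambda')$. We may therefore integrate over $[0,1]^2$ by Fubini's theorem, which proves (b).
\end{proof}

The next lemma shows that a regular profile with a small gap nearly solves \eqref{CCN}. It does not use (A3).

\begin{lemma}\label{lem:rigid}
For each $\Lambda$ there are $N_\Lambda$ and $C_\Lambda$ with the following property. For $N\ge N_\Lambda$ and each $\Lambda$-regular profile $\bg$, there are deterministic $m_j$ with $|m_j|_\infty\le C_\Lambda$ such that, in the notation \eqref{zeta} and with $\widehat m=N^{-1}\sum_jm_j$,
\begin{equation}\label{rigid}
\big\|g_i-\Gamma^N[\zeta_i]\big\|_*+\|m_i-\widehat m\|+\big\|\cB_N^*\big(\bd+(\cB+\cC)\widehat m\big)\big\|\le C_\Lambda\sqrt{\eps_N(\bg)}
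\end{equation}
for all $i$. The $g_j$ are local and centered, with $c$ depending only on $\Lambda$ and the data. If all agents use the same $\gamma$, then $m_j$ depends on $\gamma$ but not on $j$ or $N$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\Lambda$. Write $\eps=\eps_N(\bg)$.

\emph{Centering.} Let $\Psi_j(m)(t)$ be the mean of $\gamma_j(t,V)$ under $\Q^{\gamma_j,m}$. Then $|\Psi_j(m)(t)|\le\Lambda(1+\|m\|_t)$. For $m,m'$ in a bounded set, Lemma \ref{lem:reg}(c) and the Cauchy--Schwarz inequality give
\[
|\Psi_j(m')(t)-\Psi_j(m)(t)|\le C\big(e^{\|L(m'-m)\|_t^2}-1\big)^{1/2}\le C\|m'-m\|_t .
\]
The Picard iterates for the system $m_j=\Psi_j(\bar m_j)$, started at $0$, satisfy $|m_j(t)|^2\le2\Lambda^2e^{2\Lambda^2t}$. By the last estimate they converge uniformly. For the limit, $g_j=u_j-m_j$ is local and centered. For a common strategy, the iterates do not depend on $j$ or $N$.

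\emph{Comparison with affine opponents.} The processes $g_j^\circ=\Gamma^N[\zeta_j]$ are also local and centered. Define $v_i$ by \eqref{vi} with $\Gamma=\Gamma^N$. It is uniformly bounded, so $g_i^\circ+v_i$ is local. Put
\[
\delta_i=g_i-g_i^\circ,\qquad\phi_i=\delta_i-v_i .
\]
By \eqref{reduced} and Lemma \ref{lem:reg}(b), $\cJ_i(\bg)=J_0+I_i(g)$. Suppose that some agents $l$ switch to $u_l=m_l+g_l^\circ$ or to $u_l=m_l+g_l^\circ+v_l$. The new profile is regular. Its cost is $J_0+I_i$ evaluated at the modified family, with $\Q$ unchanged. This is because the density and the integrand depend on $V_l$ only through $\zeta_l$, which is a Brownian motion under both the old and the new $l$th factor of $\Q$.

The definition of the gap now gives
\[
I_i(g_i,g_{-i})-I_i(g_i^\circ+v_i,g_{-i})\le\eps .
\]
Since $\cT_h(\Gamma^N)=\Gamma^N$, Theorem \ref{thm:br} and Lemma \ref{lem:mixed}(a) give
\[
I_i(g_i,g^\circ_{-i})-I_i(g_i^\circ+v_i,g^\circ_{-i})=\tfrac12\E^{(g_i,g^\circ_{-i})}\|\cB_N\cS\phi_i\|^2\ge C^{-1}\|\phi_i\|_*^2 .
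\]
Subtracting and applying Lemma \ref{lem:mixed}(b), we obtain
\[
\|\phi_i\|_*^2\le C\eps+C\sqrt h\,\|\phi_i\|_*\max_j\|\delta_j\|_* .
\]
As $\E_\Q\phi_j=-v_j$, we have $\|v_j\|\le\|\phi_j\|_*$ and $\|\delta_j\|_*\le2\|\phi_j\|_*$. Take the maximum over $i$. For small $h$ the last term is absorbed, and $\|\delta_i\|_*+\|v_i\|\le C\sqrt\eps$ for all $i$.

\emph{The means.} By \eqref{vi}, $\|\cB_N^*\bd_i\|\le C\sqrt\eps$. Also
\[
\bd_i=\bd+(\cB+\cC)\widehat m+(\cB-h\cC)(m_i-\widehat m).
\]
Averaging over $i$ bounds the third term in \eqref{rigid}. The second term is then bounded because $\cB_N^*(\cB-h\cC)=\cB^*\cB+O(h)$ has a bounded inverse.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let (A1)--(A3) hold.

(i) For $N\ge N_0$ we have $\eps_N(\gamma^N)=0$, so $(\gamma^N,\dots,\gamma^N)$ solves Problem (LPO). The strategy $\gamma^N$ is $\Lambda_0$-regular with $\Lambda_0$ independent of $N$, and
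\[
|m^N-m^*|_\infty+|\Gamma^N-\Gamma_0|_\infty\le C/N .
\]

(ii) For each $\Lambda$ there are $N_\Lambda$ and $C_\Lambda$ such that, for $N\ge N_\Lambda$, every $\Lambda$-regular profile $\bg$ satisfies
\begin{equation}\label{stability}
\max_i\E\|u_i-u_i^N\|\le C_\Lambda\sqrt{\eps_N(\bg)} .
\end{equation}
Here $u$ and $u^N$ are the controls that $\bg$ and $(\gamma^N,\dots,\gamma^N)$ generate from the same noises. For $\Lambda\ge\Lambda_0$ and $N\ge N_\Lambda$, the latter profile is the only $\Lambda$-regular Nash equilibrium.
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{thm:br} with $\Gamma=\Gamma^N$ and all $m_j=m^N$. By \eqref{CCN}, $v_i=0$ and $\cT_h(\Gamma^N)=\Gamma^N$, so $\gamma^N$ is a best response. The other claims follow from Proposition \ref{prop:CC} and Lemma \ref{lem:reg}(a).

(ii) Lemma \ref{lem:rigid} and Proposition \ref{prop:CC} give $\|m_i-m^N\|\le C_\Lambda\sqrt\eps$, where $\eps=\eps_N(\bg)$. With $\delta_i=g_i-\Gamma^N[\zeta_i]$, Lemma \ref{lem:mixed}(a) gives $\E\|\delta_i\|\le C_\Lambda\sqrt\eps$ in the game. The innovations $\nu_i$ are the same for both profiles. Hence $D_i=g_i-(u_i^N-m^N)$ solves
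\[
D_i=\delta_i+\Gamma^NL\bar D_i .
\]
Averaging over agents commutes with $\Gamma^NL$ and does not increase $\max_i\E\|\cdot\|$. Iterating and using \eqref{neumann}, we get $\max_i\E\|D_i\|\le C\max_i\E\|\delta_i\|$. This proves \eqref{stability}.

If $\eps=0$, then $m_i=m^N$ and $\gamma_i=\gamma^N$ almost everywhere under $dt\otimes\Q^{\gamma_i,m^N}$. By uniqueness in law, $\Q^{\gamma_i,m^N}=\Q^{\gamma^N,m^N}$, and this measure is equivalent to $\mu$. Hence $\gamma_i=\gamma^N$.
\end{proof}

We turn to finite-dimensional strategies. For a solution $(X,Y,m^*)$ of \eqref{CC}, define
\begin{equation}\label{kappa}
\varphi=L^*\Xi_0^*(\tB+BK)^\top Y,\qquad\kappa=\tfrac12\big\langle\varphi,(\cB^*\cB)^{-1}\varphi\big\rangle+\tfrac12\|\cB\Gamma_1\|_{\rm HS}^2,
\end{equation}
where $\Gamma_1$ is given by \eqref{Gamma1} and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

\begin{theorem}\label{thm:rates}
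Let (A1) and (A2) hold.

(i) If \eqref{CC} has a solution, the corresponding mean-field strategy satisfies
\[
\eps_N(\gamma^*)=\kappa N^{-2}+O(N^{-3}).
\]

(ii) Under (A3), for all $N\ge N_0$ and all integers $\ell\ge0$, there is a strategy $\gamma^{N,\ell}$ of order $(2\ell+1)n$ with $\eps_N(\gamma^{N,\ell})\le(C/N)^{2\ell+2}$. The constant $C$ does not depend on $\ell$.

(iii) Under (A3), every regular strategy $\gamma\ne\gamma^*$ that is independent of $N$ has $\liminf_N\eps_N(\gamma)>0$.

(iv) If \eqref{CC} has no solution, then for each $\Lambda$ there is $c_\Lambda>0$ such that $\eps_N(\bg)\ge c_\Lambda$ for all large $N$ and all $\Lambda$-regular profiles.
\end{theorem}

\begin{proof}
Suppose that all agents use $\gamma(m,\Gamma)$ with $\Gamma\in\mathbb B$. Apply \eqref{square} with all $m_j=m$ and $g_i=\Gamma[\zeta_i]$. By \eqref{Z0}, for every $\Theta\in\mathbb V$,
\[
\Theta[\zeta_i]=\big(\Theta(I-hL\Xi L\Gamma)^{-1}\big)[Z^0],
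\]
and $dZ^0$ is centered with covariance operator $I+hL\Xi\Xi^*L^*$. Also $\cB_h\cS=\cB+O(h)$, and $\cB$ is bounded below. With $\mathbf r=\cB_{h,\Gamma}^*(\bd+(\cB+\cC)m)$, we conclude that
\begin{equation}\label{gap}
\eps_N(\gamma(m,\Gamma))=\frac{1+O(h)}2\Big\{\big\langle\mathbf r,(\cB^*\cB)^{-1}\mathbf r\big\rangle+\big\|\cB(\cT_h(\Gamma)-\Gamma)\big\|_{\rm HS}^2\Big\},
\end{equation}
uniformly in $m$ and $\Gamma$.

(i) By \eqref{CC},
\[
\cC^*\big(\bd+(\cB+\cC)m^*\big)=\tB^\top Y-K^\top R(I-K)m^*=(\tB+BK)^\top Y .
\]
For $(m,\Gamma)=(m^*,\Gamma_0)$, equation \eqref{CCop} therefore gives $\mathbf r=h\varphi+O(h^2)$. Lemma \ref{lem:T} gives $\cT_h(\Gamma_0)-\Gamma_0=h\Gamma_1+O(h^2)$. Insert these in \eqref{gap} and use $h=N^{-1}+O(N^{-2})$.

(ii) Put $\Gamma^{(0)}=\Gamma_0$, $\Gamma^{(\ell+1)}=\cT_h(\Gamma^{(\ell)})$ and $\gamma^{N,\ell}=\gamma(m_{h,\Gamma^{(\ell)}},\Gamma^{(\ell)})$. Then $\mathbf r=0$, and \eqref{contract} gives $|\Gamma^{(\ell+1)}-\Gamma^{(\ell)}|_\infty\le(C_0h)^{\ell+1}$. The bound on the gap follows from \eqref{gap}.

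It remains to show that $\cT_h$ maps a gain $\Gamma$ of order $r$ to a gain of order $r+2n$. Gains do not depend on $x$, $G$ or the offsets, so set these to zero. When the opponents use \eqref{comp}, the vector $\mathbf x=(X_i,\bar X_i,\bar z_i)\in\R^{2n+r}$ satisfies
\begin{align*}
dX_i&=(AX_i+\tB C_c\bar z_i+Bu_i)\,dt+\sigma\,dW_i,\\
d\bar X_i&=\big(A\bar X_i+(B+(1-h)\tB)C_c\bar z_i+h\tB u_i\big)\,dt+\sqrt h\,\sigma\,dW',\\
d\bar z_i&=(B_cF\bar X_i+A_c\bar z_i)\,dt+\sqrt h\,B_cH\,dW'' .
\end{align*}
Here $W_i,\overline W_i,W',W''$ are independent Brownian motions. Write the drift as $\mathbf A\mathbf x+\mathbf Bu_i$, and put $\mathbf F=(F,0,0)$ and $\mathbf K=(0,0,KC_c)$. Agent $i$ observes $dV_i=\mathbf F\mathbf x\,dt+H\,d\overline W_i$, and its control cost is $|R^{1/2}(u_i-\mathbf K\mathbf x)|^2$.

Let $\boldsymbol\Pi$ solve the filtering Riccati equation of this system. Let $\mathbf P$ solve the control Riccati equation for the pair $(\mathbf A+\mathbf B\mathbf K,\mathbf B)$ with weights $\operatorname{diag}(Q,0,0)$, $R$ and $\operatorname{diag}(M,0,0)$. By the separation theorem \cite{Ben}, the controller
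\[
u_i=(\mathbf K-R^{-1}\mathbf B^\top\mathbf P)\widehat{\mathbf x},\qquad d\widehat{\mathbf x}=(\mathbf A\widehat{\mathbf x}+\mathbf Bu_i)\,dt+\boldsymbol\Pi\mathbf F^\top(HH^\top)^{-1}(dV_i-\mathbf F\widehat{\mathbf x}\,dt)
\]
is optimal among affine strategies. It has order $r+2n$; call its gain $\Gamma'$. Since $J_i^{\min}$ is attained by an affine strategy, \eqref{square} gives $(\Gamma'-\cT_h(\Gamma))[\zeta_i]=0$. By \eqref{Z0}, the covariance operator of $d\zeta_i$ is invertible. Hence $\Gamma'=\cT_h(\Gamma)$.

(iii) For a common strategy $\gamma$, the function $\widehat m$ and the law $\Q^{\gamma,\widehat m}$ in Lemma \ref{lem:rigid} do not depend on $N$. Suppose that $\eps_N(\gamma)\to0$ along a subsequence. Passing to the limit in \eqref{rigid} gives $\widehat m=m^*$ and $g_i=\Gamma_0[\zeta_i]$. As in the proof of Theorem \ref{thm:main}, this means that $\gamma=\gamma^*$.

(iv) The range of $\cB^*(\cB+\cC)$ is closed and does not contain $-\cB^*\bd$. So $\|\cB^*(\bd+(\cB+\cC)m)\|\ge c_2>0$ for all $m$. Lemma \ref{lem:rigid} gives $c_2\le C_\Lambda(\sqrt{\eps_N(\bg)}+h)$, and the claim follows.
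\end{proof}

If $\tB=0$, then $L=0$, and \eqref{gap} shows that $\gamma^*$ is already exact. In nondegenerate models, the order $N^{-2}$ cannot be improved for $\gamma^*$.

\begin{proposition}\label{prop:kappa}
Let \eqref{CC} have a solution. Suppose that $n=k$, $M>0$ and $x\ne0$, and that $B,\tB,F,\sigma$ and $\tB+BK$ are invertible for a.e.\ $t$. Then $\varphi\ne0$, and hence $\kappa>0$.
\end{proposition}

\begin{proof}
Since $M>0$, we have $P(t)>0$. Since $\sigma$ is invertible, $\Pi(t)>0$ for $t>0$. Thus the kernels of $L$ and $\Gamma_0$ have the form $k_1(t)k_2(s)$ with a.e.\ invertible factors. The adjoint of such an operator sends $f$ to $k_2(s)^\top\int_s^Tk_1^\top f\,dt$, so it is injective. Hence $L^*\Xi_0^*=L^*\Gamma_0^*(I-L^*\Gamma_0^*)^{-1}$ is injective.

If $\varphi=0$, then $Y=0$. By \eqref{CC}, this forces $m^*=0$ and $X(T)=0$, and therefore $x=0$.
\end{proof}

\section{An Illustrative Example}

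We return to the cash management problem of \cite[Section 4]{LLW}, with constant coefficients. The cash balance of firm $i$ and its observation satisfy
\[
dX_i=(aX_i+bu_i+\tilde b\bar u_i)\,dt+\sigma\,dW_i,\qquad dV_i=(FX_i+G)\,dt+H\,d\overline W_i,
\]
where $b,\tilde b,\sigma,F,H$ are nonzero. Given a benchmark $r$ and a target $l$, the firm minimizes
\[
\tfrac12\E\Big\{\int_0^T(u_i-r)^2dt+(X_i(T)-l)^2\Big\}.
\]

Subtract $r$ from every control. Subtract from every state the solution of $\dot z=az+(b+\tilde b)r$ with $z(T)=l$. This gives \eqref{system}--\eqref{cost} with $Q=K=0$, $R=M=1$, a modified $G$, and initial state
\[
x'=x-e^{-aT}l+(b+\tilde b)r\int_0^Te^{-as}ds .
\]
In \eqref{CC} we have $Y(t)=e^{a(T-t)}X(T)$ and $m=-bY$. The system reduces to
\[
D\,X(T)=e^{aT}x',\qquad D=1+b(b+\tilde b)\int_0^Te^{2as}ds .
\]
So (A3) is equivalent to $D\ne0$. For comparison, the monotonicity condition of \cite[Proposition 2.2]{LLW} would require $b\tilde b\le0$.

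The function $\varphi$ satisfies $\varphi=L^*\Gamma_0^*(\tilde bY+\varphi)$. Hence $\varphi=\tilde bq_2$, where
\[
\left\{
\begin{aligned}
\dot q_1&=-(a-b^2P)q_1+b\tilde bP(Y+q_2),&q_1(T)&=0,\\
\dot q_2&=-(a-\Pi F_0^2)q_2-\Pi F_0^2q_1,&q_2(T)&=0 .
\end{aligned}
\right.
\]
Also $\cB^*\cB$ is the identity plus a rank-one operator, and its norm is $1+b^2\int_0^Te^{2as}ds$. The results of Section 3 now give the following statement.

\begin{proposition}
Let $x'\ne0$. If $D\ne0$, the cash management game has an exact Nash equilibrium for all large $N$, unique in the sense of Theorem \ref{thm:main}(ii). The mean-field strategy satisfies
\[
\lim_{N\to\infty}N^2\eps_N(\gamma^*)\ge\frac{\tilde b^2\|q_2\|^2}{2\big(1+b^2\int_0^Te^{2as}ds\big)}>0 .
\]
Compensators of orders $3$ and $5$ achieve gaps $O(N^{-4})$ and $O(N^{-6})$. If $D=0$, then for each $\Lambda$ the gaps of $\Lambda$-regular profiles are bounded away from zero for large $N$.
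\end{proposition}

The data in \cite{LLW} are $a=0.5$, $b=0.2$, $\tilde b=0.5$, $r=15$, $l=3$, $T=10$ and $x=3.5$. They give $D=1+0.14(e^{10}-1)$ and $x'=24.5-24e^{-5}$, so the first case applies. We have not estimated $N_0$ for these data and make no claim about the value $N=100$ simulated there.

\section{Conclusions}

Under (A1)--(A3), the $O(N^{-1/2})$-Nash theorem of \cite{LLW} can be replaced, for large $N$, by an exact equilibrium in private observation feedback. Within any fixed Gaussian growth class containing it, this equilibrium is unique and stable once $N$ is large enough. The mean-field strategy has gap $\kappa N^{-2}+O(N^{-3})$, and each additional $2n$ compensator states improve the bound on the gap by a factor of order $N^{-2}$. The results do not cover small populations, or uniqueness among profiles whose growth constants increase arbitrarily with $N$. We have also not shown that the compensator orders are minimal.

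\begin{thebibliography}{99}\small

\bibitem{Bab} S. Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.

\bibitem{BS} T. Ba\c{s}ar and R. Srikant. Stochastic differential games with weak spatial and strong informational coupling. \emph{Elektrik}, 1(1), 1993.

\bibitem{Ben} A. Bensoussan. \emph{Stochastic Control of Partially Observable Systems}. Cambridge University Press, 1992.

\bibitem{BFH} A. Bensoussan, X. Feng and J. Huang. Linear-quadratic-Gaussian mean-field-game with partial observation and common noise. \emph{Math. Control Relat. Fields}, 11, 2021.

\bibitem{CNW} T. Chen, T. Nie and Z. Wu. Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568, 2025.

\bibitem{FC} D. Firoozi and P. E. Caines. $\epsilon$-Nash equilibria for major minor LQG mean field games with partial observations of all agents. arXiv:1810.04369, 2018.

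\bibitem{Gr} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.

\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e. Distributed multi-agent decision-making with partial observations: asymptotic Nash equilibria. \emph{Proc. 17th MTNS}, 2006.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem{HY} M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

\bibitem{JW} P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. \emph{Invent. Math.}, 214, 2018.

\bibitem{Jab} J.-F. Jabir. Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation. arXiv:1907.09096, 2019.

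\bibitem{LM} H. J. Lam and A. R. M\'esz\'aros. Distributed equilibria for $N$-player differential games with interaction through controls: existence, uniqueness and large $N$ limit. arXiv:2603.29707, 2026.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem{LLW} M. Li, N. Li and Z. Wu. Linear-quadratic mean-field game for stochastic systems with partial observation. arXiv:2408.09652, 2024.

\bibitem{WPR} Linear-quadratic-Gaussian major-minor mean field games without perfect recall. arXiv:2612.23827, 2026.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I: General Theory}. Springer, 1977.

\bibitem{SC} N. \c{S}en and P. E. Caines. Mean field game theory for agents with individual-state partial observations. arXiv:1708.07171, 2017.

\bibitem{SB} R. Srikant and T. Ba\c{s}ar. Asymptotic solutions to weakly coupled stochastic teams with nonclassical information. \emph{IEEE Trans. Automat. Control}, 37(2), 1992.

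\bibitem{Tom} M. Toma\v{s}evi\'c. Propagation of chaos for stochastic particle systems with singular mean-field interaction of $L^q$--$L^p$ type. arXiv:2307.09024, 2023.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu and Y. Liang. Decentralized strategies for finite population linear-quadratic-Gaussian games and teams. arXiv:2206.05754, 2022.

\end{thebibliography}
\end{document}
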